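# On Determinacy and Existence of Berk-Nash Equilibria in Misspecified Linear Economies

Claude

*Autonomous unpublished manuscript*

**Abstract.** On an unbounded state space, a wrong belief can make an economy explode, leaving no stationary distribution against which to fit a model. Anderson, Duanmu, Ghosh and Khan prove existence of Berk-Nash equilibrium for a single agent by assuming tightness, and ask about economies with a continuum of agents. We study linear economies whose agents forecast from past data with a vector autoregression (VAR) that includes the economy's lagged endogenous variables but omits its shocks. Here Blanchard-Kahn determinacy takes the place of tightness. A determinate economy has a Berk-Nash equilibrium for every such VAR and every stationary shock process whose spectrum is bounded away from zero. No equilibrium amplifies shocks by more than the worst-case factor under rational expectations. Conversely, if an economy without unit roots is not determinate, existence fails at every such lag length for some shocks and observed exogenous series. Further results treat indeterminate univariate economies, one-lead economies with heterogeneous agents and noisy current information, and the persistence of misspecification when the rational expectations solution is noninvertible.

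*JEL Classification Numbers:* C02, C62, D83, D84, E70

*Key Words:* Berk-Nash equilibrium, restricted perceptions, determinacy, unit roots, topological degree.

## 1 Introduction

Economic agents forecast with models that leave things out. A Berk-Nash equilibrium (Esponda and Pouzo, 2016, 2021) describes a situation in which they have no reason to change their estimates. Behavior is optimal given a belief, it generates a stationary distribution, and the belief fits that distribution best in the sense of Berk (1966).

Anderson, Duanmu, Ghosh and Khan (2022), hereafter ADGK, prove existence for a single agent on a σ-compact state space. They assume that the stationary distributions of truncated problems form a tight family. Their AR(1) example shows that some such assumption is needed, since its equilibrium disappears at a unit root. The first direction they leave open is the extension to a continuum of agents and to recursive macroeconomic models.

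In those models stationarity is itself an outcome. Forecasts feed back into the law of motion, and in standard linear economies an open set of beliefs can make it explosive. The map from a belief to the model that best fits the resulting data is then defined only on an open set. That set need not be convex or be mapped into itself, so the theorems of Brouwer and Kakutani do not apply directly. Fixed points of this map, often called restricted perceptions equilibria, have been studied since Marcet and Sargent (1989). We know of no general theorem that says when they exist.

This paper gives one for linear economies. The condition is the one that macroeconomists already check for rational expectations. There are four results.

1. **Theorem 1** concerns economies of any dimension, with any forecast horizon and any strength of feedback. Agents forecast from past data with a common VAR that has at least as many lags as the economy. The shocks may be hidden and have any serial correlation, provided their spectrum is bounded away from zero. Determinacy implies existence, with a volatility bound that does not depend on the VAR. Among economies without unit roots, determinacy is also necessary for existence at all such shocks, when the VAR may include observed exogenous series.

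2. **Theorem 2** concerns one variable, no exogenous regressors and no unit root. Existence then survives indeterminacy whenever the lag length or the degree of indeterminacy is even. It can fail when both are odd.

3. **Theorem 3** concerns determinate economies with one lead and one lag. It gives existence when finitely many types of agents use different VARs and see current outcomes with idiosyncratic noise.

4. **Theorem 4** shows that the equilibria of Theorem 1 need not approach rational expectations. If Gaussian shocks are invertible but the rational expectations solution is not, the agents' Kullback-Leibler divergence stays bounded away from zero as the VAR grows. With one variable, the equilibria are driven toward a unit root.

Section 2 describes the environment and earlier work. Section 3 states the theorems and applies them. Section 4 explains the method, Section 5 outlines the proofs, and Section 6 lists what remains open. Complete proofs are in the Appendix.

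## 2 The Basic Environment

### 2.1 Notational and Conceptual Preliminaries

Let $L$ be the lag operator and $|\cdot|$ the Euclidean norm of a vector or matrix. For a random vector, $\|x\|^2=\mathbb E|x|^2$. For a power series $G=\sum_{k\ge0}G_kz^k$, let $\|G\|^2=\sum_k|G_k|^2$, and let $H^2$ be the space on which this norm is finite. The bracket $[\,\cdot\,]_{\ge j}$ keeps the powers $z^k$ with $k\ge j$ in an expansion on the unit circle. A square matrix polynomial is *stable* if it is nonsingular for $|z|\le1$.

A *linear economy* is an equation for aggregates $y_t\in\mathbb R^n$,

$$
y_t=\sum_{j=1}^{\ell}B_jy_{t-j}+\sum_{h\ge0}A_h\,\hat E_{t-1}y_{t+h}+u_t, \tag{2.1}
$$

with real coefficients, $\ell\ge1$ and $\sum_h|A_h|<\infty$. Here $u_t$ is a shock and $\hat E_{t-1}$ is the agents' forecast.

Such equations arise when a continuum of agents solve linear-quadratic Markov decision problems, taking aggregates as given. By certainty equivalence, beliefs enter optimal actions only through forecasts. The timing is that of a Markov decision process: agents see the state, then act, and then the next state is realized.

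The *symbol* of the economy is

$$
M(z)=I-\sum_{j=1}^{\ell}B_jz^j-\sum_{h\ge0}A_hz^{-h}.
$$

**Definition 2.1.** The economy is *determinate* if $Tg=[Mg]_{\ge0}$ is an invertible operator on $H^2$. It has a *unit root* if $\det M$ vanishes somewhere on the unit circle.

Determinacy says that each square-summable path of shocks has exactly one square-summable perfect-foresight response. With finitely many leads, it amounts to the root count and rank condition of Blanchard and Kahn (1980). See Onatski (2006) and Al-Sadoon (2018).

Let $\varepsilon$ be white noise. A process $y=G(L)\varepsilon$ solves (2.1) with shock $u=U(L)\varepsilon$ and rational forecasts based on past $\varepsilon$ exactly when $\mathcal TG=U$, where

$$
\mathcal TG=G(0)+[MG]_{\ge1}. \tag{2.2}
$$

Since $\mathcal T(g_0+zg)=g_0+[Mg_0]_{\ge1}+zTg$, the operator $\mathcal T$ is invertible if and only if $T$ is. In that case its inverse has an operator norm $\gamma$. This is the supremum of $\|y_t\|/\|u_t\|$ over all such rational expectations solutions.

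Agents observe $y_t$ and an exogenous series $\zeta_t\in\mathbb R^m$, where $m\ge0$. They do not observe $u_t$. Write $o_t=(y_t,\zeta_t)$ and $v_t=(u_t,\zeta_t)$. Then $o$ obeys an equation of the form (2.1), with shock $v$ and symbol $\operatorname{diag}(M,I_m)$. This stacked economy is determinate exactly when the original one is. We also write $M$ and $\mathcal T$ for the stacked versions when they act on $n+m$ rows.

**Definition 2.2.** A shock process $v$ is *admissible* if it has mean zero, is covariance stationary, and has spectral measure at least $cI\,d\omega/2\pi$ for some $c>0$.

Thus $\|C(L)v_t\|^2\ge c\|C\|^2$ for every absolutely summable filter $C$. The process need not be Gaussian or Markov, and it may have long memory.

The agents' *model of order $p$* is $\Phi(L)o_t=e_t$, with $e_t$ independent $N(0,\Sigma)$. Here $\Sigma$ is positive definite, and $\Phi$ belongs to the set $\mathcal P_p$ of real stable matrix polynomials of degree at most $p$ with $\Phi(0)=I$. Forecasts are obtained by iterating the model. Substituting them into (2.1) gives the *actual law of motion*

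$$
N_\Phi(L)o_t=v_t,
$$

where $N_\Phi$ is a matrix polynomial with $N_\Phi(0)=I$.

Suppose $o$ is stationary and Gaussian, with innovation variance $\Omega$. The expected Kullback-Leibler divergence between its law given the past and the model's law is

$$
K=\tfrac12\Big\{\ln\frac{\det\Sigma}{\det\Omega}+\operatorname{tr}\big[\Sigma^{-1}\operatorname{Var}(\Phi(L)o_t)\big]-(n+m)\Big\}. \tag{2.3}
$$

Without normality, (2.3) is still the expected negative log-likelihood up to a constant.

**Definition 2.3.** A *Berk-Nash equilibrium of order $p$* is a process $o$ and a belief $(\Phi,\Sigma)$ such that:

1. **Optimality:** $N_\Phi(L)o_t=v_t$.
2. **Belief Restriction:** $(\Phi,\Sigma)$ minimizes (2.3), given $o$.
3. **Stationarity:** $N_\Phi$ is stable and $o_t=N_\Phi(L)^{-1}v_t$.

With admissible shocks, the minimizer in (2.3) is the unique regression of $o_t$ on $p$ lags. There is therefore no need for mixed beliefs.

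### 2.2 Antecedent Results

**Example 1 (AR(1), after ADGK).** Let $y_t=a_0y_{t-1}+u_t$, with nondegenerate Gaussian white noise $u$. Forecasts have no effect, and an equilibrium exists exactly when $|a_0|<1$. Since $M=1-a_0z$, this is also the condition for determinacy.

**Example 2 (A competitive industry, after Lucas and Prescott, 1971).** Each of a continuum of firms holds capital $s_t$ and invests $x_t$, so that $s_{t+1}=\beta s_t+x_t$ with $0\le\beta<1$. Its payoff is $y_ts_t-x_t^2/(2\psi)$, where $y_t$ is the price and $\psi>0$. With discount factor $\delta\in(0,1)$, optimal investment is

$$
x_t=\psi\delta\sum_{h\ge0}(\delta\beta)^h\hat E_ty_{t+1+h}.
$$

The price equals a hidden demand shock $d_t$ less aggregate capital. Hence

$$
y_t=\beta y_{t-1}-\psi\delta\sum_{h\ge0}(\delta\beta)^h\hat E_{t-1}y_{t+h}+(d_t-\beta d_{t-1}).
$$

If firms believe that prices are AR(1) with coefficient $\theta$, the actual coefficient on $y_{t-1}$ is $\beta-\psi\delta\theta/(1-\delta\beta\theta)$. For large $\psi$, every belief outside a small interval around zero is explosive. With admissible Gaussian demand, the stationary distributions generated by the remaining beliefs are not tight.

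Anderson and Sonnenschein (1985) prove existence for static economies whose agents run regressions. Marcet and Sargent (1989) formulate the dynamic fixed-point problem with hidden states and study learning. Evans and Honkapohja (2001) and Guse (2008) develop this approach, and Moll (2025) discusses it as an alternative to rational expectations in heterogeneous-agent models.

Dynamic existence results appear in Branch and McGough (2005), Hommes and Zhu (2014), Molavi (2019), Evans, Evans and McGough (2022), and Hommes, Mavromatis, Özden and Zhu (2023). To our knowledge, each relies on a special forecasting rule, on small shocks, or on compactness or stability assumptions imposed across beliefs. Gauthier (2002) and McCallum (2007) connect determinacy with the learnability of rational expectations equilibria, which is a different question.

We use three classical facts.

**Fact 1** (Gohberg and Krein, 1960; Böttcher and Silbermann, 2006). The operator $T$ is invertible if and only if $M=M_-M_+$, where $M_+^{\pm1}$ are absolutely summable series in $z$ and $M_-^{\pm1}$ are absolutely summable series in $z^{-1}$. With $M_+(0)=I$, the factors are unique and hence real. If there is no unit root, $T$ is Fredholm. If also $n=1$ and $M$ has winding number $-k$ about zero, then $T$ is onto exactly when $k\ge0$, and its kernel then has dimension $k$.

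**Fact 2** (Whittle, 1963). Let $\Gamma$ be a positive definite block Toeplitz matrix, viewed as the covariance of $(o_t,\dots,o_{t-p})$. The associated regression $(\Phi,\Sigma)$ has $\Phi\in\mathcal P_p$. Under the stationary VAR with parameters $(\Phi,\Sigma)$, the covariance of $p+1$ consecutive observations is again $\Gamma$.

**Fact 3** (Brouwer degree; see Deimling, 1985). Let $H$ be a continuous map from a relatively open set $\mathcal O\subset[0,1]\times\mathbb R^q$ to $\mathbb R^q$, with compact zero set. Then the degree of $H(\tau,\cdot)$ on its slice of $\mathcal O$ does not depend on $\tau$. A nonzero degree implies a zero. If all zeros in a slice are regular, the degree is the sum of the signs of their Jacobians.

## 3 The Main Results and Applications

### 3.1 The Main Results

**Theorem 1.** *Consider a linear economy (2.1), and fix $p\ge\ell$.*

*(i) If the economy is determinate, a Berk-Nash equilibrium of order $p$ exists for every $m\ge0$ and every admissible shock process. Every such equilibrium satisfies*

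$$
\|y_t\|\le\gamma\,\|u_t\|. \tag{3.1}
$$

*(ii) If the economy has no unit root and is not determinate, then for some $m\ge1$ there is an admissible Gaussian shock process with no Berk-Nash equilibrium of order $p$.*

Among economies without unit roots, determinacy is thus necessary and sufficient for existence at all admissible shocks. The condition involves neither the shocks nor the lag length. By (3.1), omitting the shocks from the forecasting model never amplifies them beyond the worst case under rational expectations.

**Remark 3.1.** Unit roots also obstruct existence if the framework is enlarged to allow deterministic terms. Let $u_t$ have mean $\operatorname{Re}(be^{i\omega t})$, and let agents add $\cos\omega t$ and $\sin\omega t$ to their regressors, or an intercept if $\omega=0$. Their forecasts then get the mean $\operatorname{Re}(ae^{i\omega t})$ of $y_t$ right, so $M(e^{-i\omega})a=b$. At a unit root, this equation has no solution for some $b$.

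Part (ii) uses observed exogenous series, and the next result shows that it has to. With a single variable, indeterminacy obstructs existence only through a parity condition.

**Theorem 2.** *Let $n=1$, $m=0$ and $p\ge\ell$. Suppose there is no unit root, and let $-k$ be the winding number of $M$.*

*(i) If $k<0$, there is no Berk-Nash equilibrium of order $p$ under white-noise shocks.*

*(ii) If $k\ge0$ and $pk$ is even, one exists for every admissible shock process.*

*(iii) For each pair of positive odd integers $p$ and $k$, some such economy has none under white-noise shocks.*

For even $p$, therefore, such an economy has a Berk-Nash equilibrium at all admissible shocks exactly when it has a rational expectations solution for every $U\in H^2$.

We next let agents differ and see current outcomes. Consider

$$
y_t=A\,\bar E_ty_{t+1}+By_{t-1}+u_t, \tag{3.2}
$$

where $\bar E_t$ is the population's average forecast and the symbol is $I-Bz-Az^{-1}$. There are finitely many types $i$, with masses summing to one. An agent of type $i$ observes

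$$
o^i_t=(y_t,Z_i\zeta_t)+\sigma_i\eta_t.
$$

Here $Z_i$ is a fixed matrix, and $\eta$ is her own standard white noise, which is uncorrelated with the aggregates and averages to zero within her type.

She fits a VAR of order $p_i\ge1$ to $o^i$, and so forecasts $y_{t+1}$ by $\Pi_i(L)o^i_t$ with $\deg\Pi_i<p_i$. The average forecast of her type is $\Pi_i(L)(y_t,Z_i\zeta_t)$. Equation (3.2) then takes the form $N(L)y_t=u_t+S(L)\zeta_t$. A Berk-Nash equilibrium now requires that $N$ be stable and that, under the stationary solution, each $\Pi_i(L)o^i_t$ be the regression of $y_{t+1}$ on $o^i_t,\dots,o^i_{t-p_i+1}$.

**Theorem 3.** *If (3.2) is determinate and every $\sigma_i>0$, a Berk-Nash equilibrium exists for every admissible shock process, all matrices $Z_i$ and all orders $p_i\ge1$.*

Finally, return to (2.1). One might expect a long VAR to be almost correctly specified. This can fail, because the process being fitted changes with the VAR.

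**Theorem 4.** *Let (2.1) be determinate and $m=0$. Let $u=U(L)\varepsilon$, where $\varepsilon$ is nonsingular Gaussian white noise, $U(0)=I$, and $U^{\pm1}$ are absolutely summable power series. Suppose that the rational expectations solution $G^*=\mathcal T^{-1}U$ is singular at some point of the open unit disc.*

*(i) There is $\kappa>0$ such that every Berk-Nash equilibrium of every order $p\ge\ell$ has divergence $K\ge\kappa$.*

*(ii) Let $n=1$. There is a constant $C$ such that, for all large $p$ and every equilibrium of order $p$, the factorization $N_\Phi(z)=\prod_{j=1}^p(1-\lambda_jz)$ satisfies*

$$
1-C\,\frac{\ln p}{p}\le\max_j|\lambda_j|<1.
$$

### 3.2 Applications to Economic Settings

**Example 2 (continued).** The symbol is $M=1-\beta z+\psi\delta/(1-\delta\beta z^{-1})$. Its real part is positive on the unit circle, so the industry is determinate. Theorem 1 gives an equilibrium for every $\psi>0$, every lag length and every admissible demand process.

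**Example 3 (Linearized macroeconomic models).** Consider $y_t=A\hat E_{t-1}y_{t+1}+By_{t-1}+u_t$ with admissible shocks. A New Keynesian model with inertia and a shock in each equation has this form. If the Blanchard-Kahn conditions hold, VAR forecasters have an equilibrium at every lag length, however persistent the hidden shocks are.

**Example 4 (Misspecification that cannot be outgrown).** Let

$$
y_t=\tfrac12\hat E_{t-1}y_t+\varepsilon_t+\tfrac34\varepsilon_{t-1}.
$$

Then $G^*=1+\frac32z$, which vanishes at $-2/3$. There is no solution $y=G(L)\varepsilon$ in which agents forecast optimally from the whole history of $y$. That history would reveal the shocks, which forces $G=G^*$, and $G^*$ does not reveal them. This is the kind of nonexistence found by Futia (1981).

Theorem 1 nevertheless gives an equilibrium for every finite $p$. By Theorem 4, forecast errors remain predictable from the full history by a fixed margin, and the economy approaches a unit root as $p$ grows.

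**Example 5 (Two hypotheses that cannot be dropped).** First, Theorem 1 needs $p\ge\ell$. The economy $y_t=2y_{t-2}-2\hat E_{t-1}y_t+u_t$ has symbol $3-2z^2$ and is determinate. For $p=1$, the polynomial $N_\Phi=1+2\theta z-2z^2$ is never stable.

Second, Theorem 3 needs the noise. Take one type, with $p_1=1$, $\sigma_1=0$ and $m=0$. For standard white noise $\varepsilon$, let

$$
y_{1t}=\bar E_ty_{2,t+1}+\varepsilon_{1t},\qquad y_{2t}=\varepsilon_{2t}-\varepsilon_{1,t-1}.
$$

This economy is determinate and its shocks are admissible. In equilibrium $N$ would be a nonsingular constant matrix, so $y_t$ would reveal $\varepsilon_{1t}$. The forecast would then be $-\varepsilon_{1t}$, giving $y_{1t}=0$. This is impossible, since $y_t=N^{-1}u_t$ has nonsingular variance. The difficulty is that of Kreps (1977), and removing it by noise follows Anderson and Sonnenschein (1982).

## 4 Methodological Contribution

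The main step turns a statement about misspecified expectations into one about rational expectations.

Take a Berk-Nash equilibrium and imagine that the agents' VAR generated the data. In that imagined economy their forecasts are rational. Define its shock as whatever makes (2.1) hold. This shock is a fixed linear function of $p+1$ consecutive observations, and the same function gives the actual shock in the actual economy. A fitted VAR reproduces the covariances of $p+1$ consecutive observations. The imagined and actual shocks therefore have the same variance, although their serial correlations may be very different.

So a Berk-Nash equilibrium shares its autocovariances up to lag $p$ with a rational expectations solution of the same economy, driven by shocks of the same size. Determinacy bounds the volatility of the latter, and hence of the former.

This bound applies only to equilibria, whereas tightness restricts all stationary behavior. That is too little for a direct use of Kakutani's theorem, but it is enough for a continuation argument of the Leray-Schauder type. Degree theory was applied to a different covariance-matching problem by Georgiou (1987). What is added here is the link between the fitted model and determinacy.

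## 5 Sketch of Proofs

For Theorem 1(i), deform the shocks into white noise. Along the way, the volatility bound keeps equilibria away from unit roots, because admissible shocks would excite such a root. Under white noise the VAR is correctly specified, and determinacy gives exactly one equilibrium, which is regular. The degree is therefore $\pm1$ throughout.

For Theorem 1(ii), let agents observe an exogenous series that resonates with every stable root of the economy. An equilibrium would then supply the factorization in Fact 1.

For Theorem 2, Hurwitz's theorem on zeros of analytic functions replaces determinacy in the volatility bound. The degree becomes a count of the real divisors of a polynomial. Theorem 3 obtains its bound from the fact that projections contract. Theorem 4 uses Hurwitz's theorem again: if the divergence vanished, invertible models would converge to a noninvertible one.

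## 6 Open Questions and Concluding Remarks

These results address the macroeconomic question of ADGK for linear economies whose forecasting models include the endogenous state. We do not treat nonlinear economies, or VARs that omit an endogenous state such as the wealth distribution. Example 5 shows that omitted states require more than determinacy.

We also make no claim of uniqueness or of convergence of learning. Branch, McGough and Zhu (2022) find additional restricted perceptions equilibria in determinate models. It would be useful to know when at least one equilibrium in Theorem 1 is learnable.

Finally, the shocks in Theorem 1(ii) are tuned to the economy's roots. Whether Theorem 2 extends to several variables for generic shocks remains open.

## A Appendix

### A.1 Three Lemmas

Throughout, $p\ge\ell$.

**Lemma A.1.** *For $\Phi\in\mathcal P_p$, the polynomial $N_\Phi$ has degree at most $p$, and*

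$$
N_\Phi=(\mathcal T\Phi^{-1})\,\Phi. \tag{A.1}
$$

*It is smooth in $\Phi$, and jointly continuous in $(M,\Phi)$ when symbols carry the absolute-sum norm.*

*Proof.* Write $\Phi^{-1}=\sum_kG_kz^k$. The model's forecast is $\hat E_{t-1}o_{t+h}=F_h(L)o_t$, where

$$
F_h=[z^{-h}\Phi^{-1}]_{\ge1}\Phi=z^{-h}\Big(I-\sum_{k\le h}G_kz^k\,\Phi\Big).
$$

The first expression has no power below $1$, and the second has none above $p$. With stacked coefficients,

$$
N_\Phi=I-\sum_jB_jz^j-\sum_hA_hF_h.
$$

This has degree at most $p$, and multiplying it on the right by $\Phi^{-1}$ gives $\mathcal T\Phi^{-1}$. Inversion is smooth in the Banach algebra of absolutely summable series, which gives the last claim. ∎

If $N_\Phi$ is stable, then $o_t=N_\Phi(L)^{-1}v_t$ equals $v_t$ plus a linear function of past shocks. By admissibility, the residual from regressing $o_t$ on any of its lags has variance at least $cI$. The determinant of the covariance matrix $\Gamma$ of $(o_t,\dots,o_{t-p})$ is a product of $p+1$ such residual determinants. Hence

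$$
\det\Gamma\ge c^{(n+m)(p+1)}. \tag{A.2}
$$

In particular, Fact 2 applies.

**Lemma A.2.** *In a Berk-Nash equilibrium with admissible shocks, let $G=\Phi^{-1}\Sigma^{1/2}$ and let $G^y$ be its first $n$ rows. Then*

$$
\|y_t\|=\|G^y\|,\qquad\|u_t\|=\|\mathcal TG^y\|.
$$

*Proof.* Let $\tilde o=G(L)\varepsilon$ with $\varepsilon$ standard white noise. By Fact 2, the vectors $(\tilde o_t,\dots,\tilde o_{t-p})$ and $(o_t,\dots,o_{t-p})$ have the same covariance. This gives the first identity.

Since $\deg N_\Phi\le p$, the vectors $v_t=N_\Phi(L)o_t$ and $N_\Phi(L)\tilde o_t$ also have the same covariance. By (A.1), the latter equals $(\mathcal TG)(L)\varepsilon_t$. Its first $n$ rows give the second identity. ∎

Now let $M_\tau$, $0\le\tau\le1$, be a path of symbols with at most $p$ lags, continuous in the absolute-sum norm. Given an admissible $v$, let

$$
v^\tau=\sqrt\tau\,v+\sqrt{1-\tau}\,\varepsilon,
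$$

where $\varepsilon$ is independent standard white noise. These processes have bounded variance and are admissible with a common constant $c$.

Let $N^\tau_\Phi$ be the actual law of motion for $M_\tau$. Let $\mathcal O$ be the relatively open set of pairs $(\tau,\Phi)\in[0,1]\times\mathcal P_p$ for which $N^\tau_\Phi$ is stable. On $\mathcal O$, let $Y_\tau(\Phi)$ be the regression polynomial of the process $N^\tau_\Phi(L)^{-1}v^\tau$, and put

$$
H_\tau(\Phi)=\Phi-Y_\tau(\Phi).
$$

We identify polynomials with their coefficients on $z,\dots,z^p$. The autocovariances are continuous on $\mathcal O$, so $H$ is continuous by (A.2). The zeros of $H_\tau$ are the equilibrium beliefs for $(M_\tau,v^\tau)$.

At $\tau=0$ the actual process is a VAR of order $p$, so $Y_0(\Phi)=N^0_\Phi$. By (A.1),

$$
H_0(\Phi)=-[M_0\Phi^{-1}]_{\ge1}\,\Phi. \tag{A.3}
$$

Any $\Phi\in\mathcal P_p$ that makes the right side vanish has $N^0_\Phi=\Phi$, and so lies in the domain of $H_0$.

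**Lemma A.3.** *If $\|o_t\|$ is bounded over all equilibria along the path, then $H_0$ and $H_1$ have the same degree.*

*Proof.* By Fact 3, it suffices to show that the zero set is compact. Take zeros $(\tau_j,\Phi_j)$, with processes $o^j$, covariance matrices $\Gamma_j$ and laws of motion $N_j$. Pass to a subsequence along which $\tau_j\to\tau$ and $\Gamma_j\to\Gamma$.

The matrix $\Gamma$ is block Toeplitz, and it is positive definite by (A.2). So $\Phi_j$ converges to its regression polynomial $\Phi$, which is stable by Fact 2. By Lemma A.1, $N_j\to N:=N^\tau_\Phi$.

Since $\det N(0)=1$, Hurwitz's theorem shows that $\det N$ has no zero in the open disc. Admissibility gives

$$
c\int_0^{2\pi}|N_j(e^{i\omega})^{-1}|^2\,\frac{d\omega}{2\pi}\le\|o^j_t\|^2.
$$

By Fatou's lemma, the rational matrix $N^{-1}$ is square integrable on the circle, so it has no pole there. Thus $N$ is stable and $(\tau,\Phi)\in\mathcal O$. By continuity, this point is a zero. ∎

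### A.2 Proof of Theorem 1

*Part (i).* By Lemma A.2, every equilibrium satisfies

$$
\|y_t\|=\|G^y\|\le\gamma\|\mathcal TG^y\|=\gamma\|u_t\|.
$$

This proves (3.1). Since $\zeta$ is exogenous, Lemma A.3 applies to the constant path $M_\tau=M$.

It remains to find the degree of $H_0$. Factor the stacked symbol as $M=M_-M_+$, with $M_+(0)=I$. The series $M_+=M_-^{-1}M$ has no power above $\ell$, so $M_+\in\mathcal P_p$. By (A.3), it is a zero of $H_0$. Every zero satisfies $\mathcal T\Phi^{-1}=I$, so there is no other.

At this zero, the derivative of $H_0$ in a direction $X$ with $X(0)=0$ is

$$
[M\Phi^{-1}X\Phi^{-1}]_{\ge1}\Phi=\mathcal T(\Phi^{-1}X\Phi^{-1})\,\Phi.
$$

It vanishes only for $X=0$, because $\mathcal T$ is injective. The zero is therefore regular and the degree is $\pm1$. By Lemma A.3, $H_1$ has a zero.

*Part (ii).* Here $M$ is the original $n\times n$ symbol. Let

$$
\Lambda=\{0\}\cup\{\lambda:0<|\lambda|<1,\ \det M(1/\lambda)=0\}.
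$$

The function $\lambda^{n\ell}\det M(1/\lambda)$ is analytic in the disc, continuous on its closure and nonzero on the circle. So $\Lambda$ is finite, and it is closed under conjugation.

Let $J_0$ be the real companion matrix with eigenvalues $\Lambda$ and eigenvectors $x_\lambda=(1,\lambda,\lambda^2,\dots)'$. Put $J=J_0\otimes I_n$ and $D=(I_n,0,\dots,0)$. For $b\in\mathbb C^n$, the vector $x=x_\lambda\otimes b$ satisfies $Jx=\lambda x$ and $Dx=b$. Define

$$
\zeta_t=J\zeta_{t-1}+\xi_t,\qquad u_t=D\zeta_{t-p}+\varepsilon_t,
$$

where $(\varepsilon,\xi)$ is standard Gaussian white noise. Then $R(L)v_t=(\varepsilon_t,\xi_t)$ for the stable polynomial

$$
R(z)=\begin{pmatrix}I&-Dz^p\\0&I-Jz\end{pmatrix},
$$

so $v$ is admissible. We show that an equilibrium $\Phi$ for these shocks would imply determinacy.

The second block row of $N_\Phi$ is $(0,I)$. Hence $RN_\Phi$ has degree at most $p$ and belongs to $\mathcal P_p$. The actual process is a VAR with this polynomial, so the belief restriction gives

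$$
\Phi=RN_\Phi=\begin{pmatrix}\Psi&-W\\0&I-Jz\end{pmatrix},
$$

where $\Psi$ is stable and $\deg W\le p$. By (A.1), $\mathcal T\Phi^{-1}=R^{-1}$. The first block row of this identity reads

$$
[M\Psi^{-1}]_{\ge1}=0,\qquad
[M\Psi^{-1}W(I-Jz)^{-1}]_{\ge1}=Dz^p(I-Jz)^{-1}. \tag{A.4}
$$

The first equation says that $M(z)=C(1/z)\Psi(z)$ for an absolutely summable power series $C(\lambda)=\sum_hC_h\lambda^h$. This identity holds for all $|z|\ge1$.

Fix $\lambda\in\Lambda$ and $b\in\mathbb C^n$, and apply the second equation in (A.4) to $x=x_\lambda\otimes b$. Since $\deg W\le p$, there is a vector $w$ such that the coefficient of $z^{p+h}$ in $W(z)x/(1-\lambda z)$ is $\lambda^hw$ for every $h\ge0$. Comparing coefficients of $z^p$ gives

$$
C(\lambda)w=b.
$$

As $b$ is arbitrary, $C(\lambda)$ is nonsingular on $\Lambda$.

At every other point of the closed disc, $C(\lambda)\Psi(1/\lambda)=M(1/\lambda)$ is nonsingular. So $C$ is nonsingular on the whole closed disc, and by Wiener's lemma $C^{-1}$ is an absolutely summable power series. Thus $M=C(1/z)\Psi$ is a factorization as in Fact 1, and the economy is determinate. ∎

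In this construction, every belief makes the actual law a Gaussian VAR with nonsingular innovations. Such a VAR has an invariant probability only if it is stable. Nonexistence therefore persists if stationarity is weakened to invariance of a distribution, as in ADGK.

### A.3 Proof of Theorem 2

*Part (i).* By (A.3), a white-noise equilibrium gives $M(z)=C(1/z)\Phi(z)$, where $C$ is analytic in the disc, continuous on its closure and nonzero on the circle. Since $\Phi$ has winding number zero, $k$ is the number of zeros of $C$ in the disc. Hence $k\ge0$.

*Parts (ii) and (iii).* Let $k\ge0$.

*Step 1: A path of economies.* The function $f(\lambda)=\lambda^pM(1/\lambda)$ has $p+k$ zeros in the disc. Write $f=\chi g$, where $\chi$ is the real monic polynomial with those zeros. The series $g$ is absolutely summable and has no zero in the closed disc.

Deform $g$ to the constant $g_0=g(0)\ne0$ through $g(s\lambda)$, $0\le s\le1$. Next shrink the zeros of $\chi$ radially to the origin. Then expand them to a conjugation-invariant set of distinct points in the disc, at most one of which is real.

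This joins $M_1=M$ to a symbol $M_0(z)=g_0z^p\chi_0(1/z)$, where $\chi_0$ has the new zeros. Every symbol on the path has at most $p$ lags and no unit root.

*Step 2: A volatility bound.* We claim that, for some constant $C$,

$$
\|G\|\le C\|\mathcal T_\tau G\|
$$

for all $\tau$ and all $G\in H^2$ with no zero in the open disc. Otherwise there are such $G_j$ of norm one, and $\tau_j\to\tau$, with $\mathcal T_{\tau_j}G_j\to0$. Then also $\mathcal T_\tau G_j\to0$.

The operator $\mathcal T_\tau$ differs from $T_\tau$ by finite rank, so it is Fredholm. A subsequence of $G_j$ therefore converges in norm to some $G\ne0$ in its kernel. By (2.2), $G(0)=0$. But by Hurwitz's theorem, a nonzero limit of zero-free functions is zero-free. This proves the claim.

By Lemma A.2, equilibrium variances are bounded along the path. Hence Lemma A.3 applies.

*Step 3: The degree of $H_0$.* Put $\phi(\lambda)=\lambda^p\Phi(1/\lambda)$, a monic polynomial with zeros in the disc. Divide $\chi_0=q\phi+r$, with $q$ monic of degree $k$ and $\deg r<p$. On the circle, $r/\phi$ contains only negative powers of $\lambda=1/z$. Thus (A.3) becomes

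$$
H_0(\Phi)=-g_0\lambda^{-p}r(\lambda).
$$

Up to fixed changes of coordinates, $H_0$ is the map $\phi\mapsto r$. Its zeros are the real monic divisors of $\chi_0$ of degree $p$.

At a zero, the derivative sends a variation $\dot\phi$ to $-q\dot\phi\bmod\phi$. Evaluation at the roots of $\phi$ diagonalizes this map, so its determinant is

$$
(-1)^p\prod_{\phi(\lambda)=0}q(\lambda).
$$

The product is positive. Each conjugate pair contributes $|q(\lambda)|^2>0$. If $\phi$ has a real root, then $q$ is monic with no real root, and so is positive on the real line.

All zeros are therefore regular and have the same sign. Counting real divisors gives

$$
|\deg H_0|=\binom{\lfloor(p+k)/2\rfloor}{\lfloor p/2\rfloor}\ge1\qquad\text{if }pk\text{ is even}.
$$

With Lemma A.3, this proves (ii). If $p$ and $k$ are both odd, $\chi_0$ has no real root and hence no real divisor of degree $p$. The economy $M_0$ then proves (iii). ∎

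### A.4 Proof of Theorem 3

In Fact 1, $M_+=M_-^{-1}M$ has no power above $1$, and $M_-=MM_+^{-1}$ has none below $-1$. Thus

$$
M=(D-Az^{-1})(I-Pz),\qquad D=I-AP,\qquad DP=B.
$$

The matrix $D$ is nonsingular, and both $P$ and $F=D^{-1}A$ have spectral radius below one. Put $w_t=y_t-Py_{t-1}$ and consider the economies

$$
Dw_t=\tau A(\bar E_ty_{t+1}-Py_t)+u_t,\qquad0\le\tau\le1. \tag{A.5}
$$

At $\tau=1$ this is (3.2). On the open set of pairs $(\tau,\Pi)$ with a stable law of motion, let $H_\tau(\Pi)$ be $\Pi=(\Pi_i)$ minus the regression coefficients it generates. This map is continuous, because the regressors of type $i$ have covariance at least $\sigma_i^2I$.

We first bound the zeros. Choose an inner product on $\mathbb R^n$ in which $F$ has operator norm $\rho<1$, and let $\|\cdot\|_*$ be the induced mean-square norm. Let $\mathsf P$ be componentwise projection on the regressors of one agent of type $i$. It commutes with constant matrices, so it does not increase $\|\cdot\|_*$. At a zero of $H$, her forecast satisfies

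$$
\mathsf Py_{t+1}-Py_t=\mathsf Pw_{t+1}-P(y_t-\mathsf Py_t).
$$

The error $y_t-\mathsf Py_t$ is no larger in norm than her observation noise. So the right side has norm at most $\|w_t\|_*+C_1$, with $C_1$ independent of the zero.

Her forecast is her type's average forecast plus noise uncorrelated with the aggregates. Removing that noise cannot increase the norm. Averaging over types gives

$$
\|\bar E_ty_{t+1}-Py_t\|_*\le\|w_t\|_*+C_1.
$$

By (A.5), $(1-\rho)\|w_t\|_*\le\rho C_1+\|D^{-1}u_t\|_*$. Hence $y=(I-PL)^{-1}w$ has uniformly bounded variance. The lower bound on the regressors' covariance then bounds every $\Pi_i$.

Next take a convergent sequence of zeros, with laws of motion $N_j\to N$. Since $y=N_j^{-1}(I,S_j)v$, admissibility bounds the integrals of $|N_j^{-1}|^2$ over the circle. At any point where $N$ is singular, $|N_j^{-1}|\to\infty$. Fatou's lemma therefore shows that $\det N\not\equiv0$ and that $N^{-1}$ has no pole on the circle. By Hurwitz's theorem, $N$ is stable. The zero set is thus compact.

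At $\tau=0$, the law of motion is $D(I-PL)y_t=u_t$ for every $\Pi$. So $H_0$ is the identity minus a constant on the whole coefficient space, and it has degree one. Fact 3 gives a zero of $H_1$. ∎

### A.5 Proof of Theorem 4

Let $\Omega=\operatorname{Var}(\varepsilon_t)$. In equilibrium, $y=N_\Phi^{-1}U\varepsilon$ has innovation $\varepsilon$. The forecast error is $R(L)\varepsilon_t$, where $R=\Phi N_\Phi^{-1}U$ and $R(0)=I$. Hence

$$
\Sigma=\Omega+\sum_{k\ge1}R_k\Omega R_k',\qquad K=\tfrac12\ln\frac{\det\Sigma}{\det\Omega}. \tag{A.6}
$$

*Part (i).* Suppose a sequence of equilibria, of any orders, has $K_j\to0$. Index its objects by $j$. By (A.6), $\Sigma_j\to\Omega$ and the series $R^{(j)}$ converge to $I$ in $H^2$.

Put $Q_j=\mathcal T\Phi_j^{-1}$. By (A.1), $Q_jR^{(j)}=U$, so $Q_j\to U$ pointwise in the open disc. By Lemma A.2, $\|Q_j\Sigma_j^{1/2}\|=\|u_t\|$, so the $Q_j$ are bounded in $H^2$. They therefore converge weakly to $U$.

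It follows that $\Phi_j^{-1}=\mathcal T^{-1}Q_j$ converges to $G^*$ weakly, and hence uniformly on compact subsets of the disc. Each $\det\Phi_j^{-1}$ is zero-free there and equals one at the origin. By Hurwitz's theorem, $\det G^*$ is zero-free in the open disc, contrary to hypothesis.

*Part (ii).* Normalize $\Omega=1$, so that $\sqrt\Sigma\ge e^\kappa$ by part (i). Truncating $U^{-1}$, choose a polynomial $V$ of degree at most $d$, where $d\ge1$, such that $V(0)=1$ and $\|VU\|\le e^{\kappa/2}$. This choice does not depend on $p$.

Take an equilibrium of order $p>d$ and write $N_\Phi=\sum_j\nu_jz^j$. Let $q$ be the truncation of $VN_\Phi$ at degree $p$. Since $q(0)=1$ and the regression minimizes the residual variance,

$$
e^\kappa\le\|q(L)y_t\|\le\|V(L)u_t\|+\|y_t\|\sum_i|V_i|\sum_{j>p-d}|\nu_j|.
$$

The first term on the right is at most $e^{\kappa/2}$, and $\|y_t\|\le\gamma\|u_t\|$. So $\sum_{j>p-d}|\nu_j|\ge c_1$ for some $c_1>0$ that does not depend on the equilibrium or on $p$.

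Let $\rho=\max_j|\lambda_j|$, which is below one by stationarity. For $j>p-d$,

$$
|\nu_j|\le\binom pj\rho^j\le p^d\rho^{p-d}.
$$

Thus $d\,p^d\rho^{p-d}\ge c_1$. Taking logarithms and using $\rho\ge1+\ln\rho$ gives the claim. ∎

## B Bibliography

Al-Sadoon, M. M. (2018). The linear systems approach to linear rational expectations models. *Econometric Theory* 34.

Anderson, R. M., H. Duanmu, A. Ghosh and M. A. Khan (2022). On existence of Berk-Nash equilibria in misspecified Markov decision processes with infinite spaces. arXiv:2206.08437, version of July 2023.

Anderson, R. M. and H. Sonnenschein (1982). On the existence of rational expectations equilibrium. *Journal of Economic Theory* 26.

Anderson, R. M. and H. Sonnenschein (1985). Rational expectations equilibrium with econometric models. *Review of Economic Studies* 52.

Berk, R. H. (1966). Limiting behavior of posterior distributions when the model is incorrect. *Annals of Mathematical Statistics* 37.

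Blanchard, O. J. and C. M. Kahn (1980). The solution of linear difference models under rational expectations. *Econometrica* 48.

Böttcher, A. and B. Silbermann (2006). *Analysis of Toeplitz Operators*, 2nd ed. Springer.

Branch, W. A. and B. McGough (2005). Consistent expectations and misspecification in stochastic non-linear economies. *Journal of Economic Dynamics and Control* 29.

Branch, W. A., B. McGough and M. Zhu (2022). Statistical sunspots. *Theoretical Economics* 17.

Deimling, K. (1985). *Nonlinear Functional Analysis*. Springer.

Esponda, I. and D. Pouzo (2016). Berk-Nash equilibrium: A framework for modeling agents with misspecified models. *Econometrica* 84.

Esponda, I. and D. Pouzo (2021). Equilibrium in misspecified Markov decision processes. *Theoretical Economics* 16.

Evans, D., G. W. Evans and B. McGough (2022). The RPEs of RBCs and other DSGEs. *Journal of Economic Dynamics and Control* 143.

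Evans, G. W. and S. Honkapohja (2001). *Learning and Expectations in Macroeconomics*. Princeton University Press.

Futia, C. A. (1981). Rational expectations in stationary linear models. *Econometrica* 49.

Gauthier, S. (2002). Determinacy and stability under learning of rational expectations equilibria. *Journal of Economic Theory* 102.

Georgiou, T. T. (1987). Realization of power spectra from partial covariance sequences. *IEEE Transactions on Acoustics, Speech, and Signal Processing* 35.

Gohberg, I. C. and M. G. Krein (1960). Systems of integral equations on a half line with kernels depending on the difference of arguments. *American Mathematical Society Translations (2)* 14.

Guse, E. A. (2008). Learning in a misspecified multivariate self-referential linear stochastic model. *Journal of Economic Dynamics and Control* 32.

Hommes, C., K. Mavromatis, T. Özden and M. Zhu (2023). Behavioral learning equilibria in New Keynesian models. *Quantitative Economics* 14.

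Hommes, C. and M. Zhu (2014). Behavioral learning equilibria. *Journal of Economic Theory* 150.

Kreps, D. M. (1977). A note on "fulfilled expectations" equilibria. *Journal of Economic Theory* 14.

Lucas, R. E. and E. C. Prescott (1971). Investment under uncertainty. *Econometrica* 39.

Marcet, A. and T. J. Sargent (1989). Convergence of least-squares learning in environments with hidden state variables and private information. *Journal of Political Economy* 97.

McCallum, B. T. (2007). E-stability vis-a-vis determinacy results for a broad class of linear rational expectations models. *Journal of Economic Dynamics and Control* 31.

Molavi, P. (2019). Macroeconomics with learning and misspecification: A general theory and applications. Working paper.

Moll, B. (2025). The trouble with rational expectations in heterogeneous agent models: A challenge for macroeconomics. arXiv:2508.20571.

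Onatski, A. (2006). Winding number criterion for existence and uniqueness of equilibrium in linear rational expectations models. *Journal of Economic Dynamics and Control* 30.

Whittle, P. (1963). On the fitting of multivariate autoregressions, and the approximate canonical factorization of a spectral density matrix. *Biometrika* 50.
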